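# Stable existence of linear multipliers in matrix-valued convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The purpose of this work is to find the constraint qualification required by Karush-Kuhn-Tucker conditions with linear multipliers, when a mapping with values in the symmetric matrices of order $m\ge 2$ is minimized in the semidefinite order under matrix inequality constraints. The data are differentiable and convex in this order, and Slater's condition is assumed. We call the multiplier rule stable at a point if it holds for all objectives and survives small affine perturbations of the constraints which preserve their value at the point and the rank of their linearization. We prove that the rule is stable if and only if the constraints which touch the linearized cone are nondegenerate, or one of three explicit low-dimensional exceptions occurs. One exception exists only for $m=2$. Our condition is weaker than that of Graña Drummond and Iusem, and outside a proper algebraic set of linearizations it is necessary even without perturbations. We also determine the problem sizes for which Slater's condition alone suffices, and obtain a duality theorem.

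**Key words:** Vector optimization, semidefinite constraints, constraint qualifications, positive maps, duality.

## 1. Introduction

In this paper we consider problem (CP):

$$\min f(x)\quad\text{s.t.}\quad g_i(x)\preceq 0\quad(1\le i\le p).$$

Here $S^m$ is the space of real symmetric matrices of order $m$, ordered by the positive semidefinite cone $S^m_+$. The mappings $f:\mathbb R^n\to S^m$ and $g_i:\mathbb R^n\to S^{r_i}$ are differentiable and convex in this order (*psd-convex*). A solution is a feasible $x^*$ such that $f(x^*)\preceq f(x)$ for all feasible $x$. We assume Slater's condition, and look for multipliers which are positive linear maps from $S^{r_i}$ to $S^m$.

Section 2 introduces an extension problem for positive maps which governs the existence of such multipliers. Section 3 solves it in four cases, and Section 4 shows that, for $m\ge2$, only these cases are stable. In Section 5 we return to (CP) and prove the main result, Theorem 2, which can be summarized as follows.

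Linearize the constraints at $x^*$, compress them to the kernels of the $g_i(x^*)$, and discard the strictly redundant ones. Let $k_i$ be the orders of the remaining blocks and $\nu$ the rank of the linearization. For $m\ge2$, multipliers exist for all objectives, stably under perturbations which preserve $\nu$, exactly when one of the following holds:

a) $\nu\le2$;

b) $\nu=\sum k_i(k_i+1)/2$;

c) $\sum k_i=3$ and $\nu=\sum k_i(k_i+1)/2-1$;

d) $m=2$, $\nu=3$, a single block of order 3 remains, and along the boundary of the linearized cone its kernel is a line which reverses its orientation after one turn.

Outside a proper algebraic set of linearizations, the same list is necessary for mere existence. Inside that set there are further, unstable systems which admit multipliers, and we do not classify them.

The closest earlier work is [7]. Its main result (Theorem 3) gives linear multipliers under Slater's condition and a linear independence condition, and its Example 2 shows that Slater's condition is not enough. That independence condition implies nondegeneracy in the sense of [1] and [13], and hence a) or b). No additional condition is needed when the objective takes values in an order complete vector lattice [15], but $S^m$ is not a lattice for $m\ge2$.

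Extension of positive maps has mostly been studied in operator theory; see [3] for counterexamples and history. The polyhedral case, which corresponds to scalar constraints, is settled by [6] and [2]: the cone must be simplicial. Completely positive extensions are used in [9] and [11] to certify inclusions between spectrahedra, and [11] and [6] discuss when such certificates are exact.

Sufficiency of a) and b) is elementary. Sufficiency of c) follows from a classical factorization theorem [4]; for blocks of orders 2 and 1 it is a real counterpart of a dilation theorem in [5]. As far as we know, the sufficiency of d) and the completeness of the list are new.

## 2. Pencils and the extension property

Let $J=S^{k_1}\times\dots\times S^{k_p}$, viewed as a space of block diagonal matrices of order $k=\sum k_i$. A vector $v\in\mathbb R^k$ has components $v_i\in\mathbb R^{k_i}$, and its *support* is $\{i:v_i\ne0\}$.

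A *pencil* is a linear map $G=(G_1,\dots,G_p):\mathbb R^n\to J$ such that $G(e)\succ0$ for some $e$. We reserve the letter $e$ for such a vector. The cone of $G$ is
$$C=C(G)=\{z:G(z)\succeq0\},$$
and its interior is $\{z:G(z)\succ0\}$. A linear map $F:\mathbb R^n\to S^m$ is *$C$-positive* if $F(C)\subset S^m_+$. A linear map between spaces of symmetric matrices is *positive* if it preserves positive semidefiniteness. We study the property

**(E$_m$)** Every $C$-positive $F:\mathbb R^n\to S^m$ equals $\Phi\circ G$ for some positive $\Phi:J\to S^m$.

Since $C$-positive maps vanish on $\ker G$, this property depends only on the range of $G$. *In Sections 2–4 all pencils are injective.* Then $C$ is pointed and $\operatorname{tr}G>0$ on $C\setminus\{0\}$. We call $G$ *$m$-stable* if all pencils near $G$ satisfy (E$_m$).

Bordering with zeros shows that (E$_m$) implies (E$_{m'}$) for $m'<m$. Property (E$_1$) always holds. Indeed, the cone of functionals $\operatorname{tr}[ZG(\cdot)]$ with $Z\succeq0$ has dual $C$, and it is closed because $\operatorname{tr}[ZG(e)]$ bounds $Z$.

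**Proposition 1.** *A pencil which is a limit of pencils satisfying (E$_m$) satisfies (E$_m$).*

**Proof.** Let $G^j\to G$, let $F$ be $C(G)$-positive, and let $\varepsilon>0$. By compactness, $F+\varepsilon(\operatorname{tr}G)\mathrm{Id}$ is $C(G^j)$-positive for large $j$, so it equals $\Phi^j\circ G^j$ with $\Phi^j$ positive. Evaluation at $e$ bounds $\Phi^j(\mathrm{Id})$, and hence $\Phi^j$, uniformly for $\varepsilon\le1$. Take limits along subsequences, first in $j$ and then in $\varepsilon$. □

We say that block $i$ *touches* if $G_i(z)$ is singular for some $z\in C\setminus\{0\}$. For an index set $I$, put $G_I=(G_i)_{i\in I}$.

**Proposition 2.** *Let $n\ge2$ and let $I$ contain all touching blocks. Then $G_I$ is injective and $C(G_I)=C$. Moreover, $G$ satisfies (E$_m$), or is $m$-stable, if and only if the same is true of $G_I$.*

**Proof.** The set $I$ is nonempty, since $C$ has nonzero boundary points. If $z\in C(G_I)\setminus C$, the segment from $e$ to $z$ leaves $C$ at a point $y$ with $G_I(y)\succ0$. Then $y\ne0$ and some block outside $I$ touches, a contradiction. So $C(G_I)=C$, and $G_I$ is injective because $C$ is pointed.

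Clearly (E$_m$) passes from $G_I$ to $G$. Conversely, the $C$-positive maps form a closed pointed cone, so it suffices to treat a map $F=\sum\Phi_i\circ G_i$ on one of its extreme rays. Suppose that $\Phi_j\ne0$ for some $j\notin I$. On $C$ we have $G_j\succeq\varepsilon(\operatorname{tr}G_I)\mathrm{Id}$ for some $\varepsilon>0$. Thus $F$ dominates the nonzero $C$-positive map $\varepsilon(\operatorname{tr}G_I)\Phi_j(\mathrm{Id})$, and is a multiple of it. So $F$ factors positively through $G_I$ in all cases.

By compactness, $I$ contains the touching blocks of every pencil near $G$. This gives the assertion on stability. □

For $m=2$ we need the usual dual description. Consider arrays $T=(T_{ab})_{a,b=1,2}$ with $T_{ab}=T_{ba}\in\mathbb R^n$, paired with maps $F$ by $\sum_{a,b}F(T_{ab})_{ab}$. Let $\widehat G(T)$ be the block matrix $[G(T_{ab})]$, and let $z\otimes uu^\top$ be the array $(u_au_bz)$. Define
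$$M=\{T:\widehat G(T)\succeq0\},\qquad M_0=\operatorname{cone}\{z\otimes uu^\top:z\in C,\ u\in\mathbb R^2\}\subset M.$$

**Proposition 3.** *i) If $M=M_0$, then (E$_2$) holds.*

*ii) If (E$_2$) holds and $\widehat G(T)=\sum_ju_ju_j^\top\otimes X_j$ with $0\preceq X_j\in J$, then $T\in M_0$.*

**Proof.** The cone $M_0$ is closed, because it is generated by a compact subset of the hyperplane $\operatorname{tr}\widehat G(T)=1$. Its dual consists of the $C$-positive maps.

i) The sums of maps $V^\top G(\cdot)V$, with $V\in\mathbb R^{k\times2}$, form a cone with dual $M$. This cone is the image of $S^{2k}_+$ under a linear map which kills no nonzero element of $S^{2k}_+$, so it is closed. Hence it equals $M^*=M_0^*$.

ii) The pairing of $\Phi\circ G$ with $T$ is $\sum_ju_j^\top\Phi(X_j)u_j\ge0$. So $T\in M_0^{**}=M_0$. □

## 3. Sufficient conditions for the extension property

We use the following theorem ([4]; see also Corollary 2.8 of [8]). A real symmetric matrix polynomial which is positive semidefinite on $\mathbb R$ equals $B(t)^\top B(t)$ for some real rectangular matrix polynomial $B$. The degree of $B$ is then half the degree of the given polynomial.

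**Proposition 4.** *Property (E$_m$) holds for all $m$ in each of these cases: a) $n\le2$; b) $n=\dim J$; c) $k=3$ and $n=\dim J-1$.*

**Proof.** a) The cone $C$ is generated by a basis $\{x_j\}$. Its coordinate functionals $\ell_j$ are nonnegative on $C$, and $F=\sum\ell_j(\cdot)F(x_j)$. Apply (E$_1$) to each $\ell_j$.

b) Take $\Phi=F\circ G^{-1}$.

c) The range of $G$ is $\{X\in J:\operatorname{tr}[QX]=0\}$ for an indefinite $Q\in J$. By Proposition 1 we may assume that $Q$ is nonsingular. Let $E=\{X\in S^3:\operatorname{tr}[QX]=0\}$, and let $\pi:S^3\to J$ erase the off-diagonal blocks. Then $\widetilde F=F\circ G^{-1}\circ\pi$ is defined on $E$ and preserves positive semidefiniteness.

There is a basis $a_0,a_1,a_2$ of $\mathbb R^3$ such that $\xi(t)=a_0+ta_1+t^2a_2$ lies on the conic $\xi^\top Q\xi=0$. The matrices $\xi(t)\xi(t)^\top$ span the five-dimensional space $E$. By the factorization theorem,
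$$\widetilde F(\xi(t)\xi(t)^\top)=B(t)^\top B(t),\qquad B(t)=B_0+tB_1+t^2B_2.$$
Let $L$ be linear with $L(a_j)=B_j$, and define $\Phi$ on $S^3$ by $\Phi(\xi\xi^\top)=L(\xi)^\top L(\xi)$. This map is positive and agrees with $\widetilde F$ on $E$. Restrict it to $J$. □

The fourth case concerns pencils with $p=1$ and $k=n=3$. Call such a pencil *oval* if $\operatorname{rank}G(z)\ge2$ on $C\setminus\{0\}$. The boundary rays of $C$ form a circle, on which $z\mapsto\ker G(z)$ is then a loop in the real projective plane. An oval pencil is *twisted* if this loop is not contractible, and *untwisted* otherwise. Both conditions are open, since radial projection from $e$ identifies the boundary circles of nearby cones.

Let $e^1,e^2,e^3$ be the canonical basis, and consider the complex plane cubics
$$\Delta=\{z:\det G(z)=0\},\qquad\Gamma=\{v:\det[G(e^1)v,\,G(e^2)v,\,G(e^3)v]=0\}.$$
Call $G$ *general* if both are smooth. This is a Zariski open condition on linear maps $\mathbb R^3\to S^3$. It is not void: for
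$$\begin{pmatrix}z_1&2z_3&2z_2\\2z_3&z_2&2z_1\\2z_2&2z_1&z_3\end{pmatrix}$$
both curves are the smooth cubic $17z_1z_2z_3=4(z_1^3+z_2^3+z_3^3)$. So general pencils are dense.

The gradient of a determinant vanishes wherever the corank exceeds one. Hence a general pencil is oval, and the relation $G(z)v=0$ defines a homeomorphism between $\Delta$ and $\Gamma$. This correspondence is classical; see [14] for the real theory. The kernels at the boundary rays of $C$ run once through a connected component $\Gamma_0$ of the real part of $\Gamma$. Thus a general pencil is twisted exactly when real lines transversal to $\Gamma$ meet $\Gamma_0$ an odd number of times.

**Proposition 5.** *Twisted pencils satisfy (E$_2$).*

**Proof.** By Proposition 1 we may assume that $G$ is general. The cone $M\subset\mathbb R^9$ is closed and pointed, with nonempty interior. By Proposition 3 it suffices to show that a dense subset of $\partial M$ lies in $M_0$.

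Identify $\mathbb R^6$ with $\mathbb R^{3\times2}$ by stacking columns. Each $T\in\partial M$ satisfies $\widehat G(T)V=0$ for some $V\ne0$. Let $N_V=\{T:\widehat G(T)V=0\}$.

If $V$ has rank two, then $\dim N_V=3$. To see this, let $W$ be orthogonal to the range of $T\mapsto\widehat G(T)V$. Then $(Wu)^\top G(z)Vu=0$ for all $z,u$. For all but finitely many directions $u$ we have $Vu\notin\Gamma$, which forces $Wu=0$. So $W=0$ and the map is onto.

The matrices $V$ of rank two whose range is a line tangent to $\Gamma$ form, up to scale, a set of dimension at most 4. The corresponding spaces $N_V$ fill a set of dimension at most 7.

If $V=vu^\top$, the equations defining $N_V$ are $G(\sum_bT_{ab}u_b)v=0$ for $a=1,2$. So $\dim N_V=3$ for $v\notin\Gamma$, and $\dim N_V=5$ for $v\in\Gamma$. These spaces also fill a set of dimension at most 7.

Both exceptional sets are semialgebraic, while $\partial M$ is a topological manifold of dimension 8. We may therefore assume that $V$ has rank two and that its range meets $\Gamma$ in three distinct complex points $v_j=Vu_j$.

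The matrices $u_ju_j^\top$ are independent. As $\dim N_V=3$, there is a unique expression
$$T=\sum_{j=1}^3z_j\otimes u_ju_j^\top,\qquad G(z_j)v_j=0,$$
whose terms are real or come in a conjugate pair. The quadratic form of $\widehat G(T)$ is
$$W\mapsto\sum_j(Wu_j)^\top G(z_j)Wu_j.$$
It is the pullback of the form $\bigoplus_jG(z_j)$ on the six-dimensional space of real points of $\bigoplus_j\mathbb C^3/\mathbb Cv_j$, under $W\mapsto(Wu_j)_j$. The three conditions $Wu_j\in\mathbb Cv_j$ force $W$ to be a multiple of $V$, so this map has a hyperplane as its image. Consequently $\bigoplus_jG(z_j)$ has at most one negative eigenvalue.

Every nonzero $G(z_j)$ has rank two. A nonzero conjugate pair would contribute two negative eigenvalues, so all nonzero terms are real. If there are at most two of them, the corresponding $u_j$ are independent, and $\widehat G(T)\succeq0$ gives $z_j\in C$.

Suppose that there are three. Then $G(z_j)$ is indefinite exactly when $v_j\notin\Gamma_0$. Since $G$ is twisted, this happens for an even number of indices, and hence for none. No $G(z_j)$ is negative semidefinite either, as that would give two negative eigenvalues. So all $z_j$ lie in $C$, and $T\in M_0$. □

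## 4. Stable pencils

Put $c_i(z)=\dim\ker G_i(z)$. A *kernel vector* is a $v\ne0$ with $G(y)v=0$ for some $y\in C\setminus\{0\}$. For $v\in\mathbb R^k$ we write
$$\ell_v(z)=v^\top G(z)v,\qquad\rho(v)=\dim G(\mathbb R^n)v.$$

We call $x\in C\setminus\{0\}$ *extreme* if it spans an extreme ray. This happens exactly when the multiples of $x$ are the only $z$ for which $G(z)$ vanishes on $\ker G(x)$, because these are the $z$ with $x\pm tz\in C$ for small $t$ (cf. [12]). In particular, $x$ remains extreme under small changes of $G$ which keep $G(x)$ fixed.

We call $G$ *transversal* if, for each $y\in C\setminus\{0\}$, the compressions of the $G_i(\cdot)$ to the spaces $\ker G_i(y)$ define a map onto $\prod_iS^{c_i(y)}$. The following facts are standard (cf. [1], [13]).

**Proposition 6.** *Transversal pencils form an open dense set of pencils. If $G$ is transversal and $y\in C\setminus\{0\}$, then:*

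*i) $\sum_ic_i(y)(c_i(y)+1)/2\le n-1$.*

*ii) If $0\le c_i'\le c_i(y)$, the points of $C$ near $y$ with coranks $c_i'$ form a nonempty manifold of dimension $n-\sum_ic_i'(c_i'+1)/2$.*

*iii) If $G(y)v=0$ and $\ell_v=\operatorname{tr}[ZG(\cdot)]$ with $0\preceq Z\in J$, then $Z_i=v_iv_i^\top$ for all $i$.*

**Proof.** The map $(G,z)\mapsto G(z)$ is a submersion for $z\ne0$. By Sard's theorem, almost every $G$ is transversal on $\mathbb R^n\setminus\{0\}$ to all the manifolds of elements of $J$ with prescribed block ranks. Their tangent spaces are defined by the vanishing of the compressions, which gives density. Transversality fails exactly when $G(y)Q=0$ for a unit $y\in C$ and a unit $Q\in J$ orthogonal to the range of $G$. This is a closed condition.

Item i) holds because the compressions vanish at $y$. For ii), take the Schur complement in each $G_i(z)$ of its compression to the range of $G_i(y)$. These complements define a submersion at $y$, and they determine semidefiniteness and coranks nearby. In iii), $Z$ is supported on $\ker G(y)$, so surjectivity of the compressions determines it. □

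*In the next four lemmas, $G$ is transversal and satisfies (E$_2$).*

**Lemma 1.** *Let $v$ be a kernel vector, and let $b,\ell$ be linear functionals with $\ell\ge0$ and $b^2\le\ell_v\ell$ on $C$. Then $b=v^\top G(\cdot)w'$ and $\ell=\operatorname{tr}[ZG(\cdot)]$, where $Z_i\succeq w_i'w_i'^\top$ and the support of $w'$ is contained in that of $v$. If $\ell=\ell_w$ for a kernel vector $w$, then*
$$b=\sum_i\kappa_i\,v_i^\top G_i(\cdot)w_i,\qquad|\kappa_i|\le1.\tag{1}$$

**Proof.** Write $\begin{pmatrix}\ell_v&b\\b&\ell\end{pmatrix}=\Phi\circ G$ with $\Phi$ positive. By Proposition 6 iii), for $\xi$ in block $i$,
$$\Phi(\xi\xi^\top)=\begin{pmatrix}(v_i^\top\xi)^2&q_i(\xi)\\q_i(\xi)&\xi^\top Z_i\xi\end{pmatrix}\succeq0.$$
The quadratic form $q_i$ vanishes on $v_i^\perp$. Hence $q_i(\xi)=(v_i^\top\xi)(w_i'^\top\xi)$, where we take $w_i'=0$ if $v_i=0$. It follows that $Z_i\succeq w_i'w_i'^\top$. If $\ell=\ell_w$, then $Z_i=w_iw_i^\top$, and so $w_i'=\kappa_iw_i$ with $|\kappa_i|\le1$. □

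**Lemma 2.** *If $x$ is extreme and $v$ is a kernel vector with support $A$ and $G(x)v\ne0$, then $\rho(v)\le1+\sum_{i\in A}c_i(x)$.*

**Proof.** The functionals $v^\top G(\cdot)w$ which vanish at $x$ form a space of dimension $\rho(v)-1$. Let $b$ be one of them. Let $P$ be the orthogonal projection onto $\ker G(x)$, and put $\ell=\operatorname{tr}[PG(\cdot)]$.

Since $x$ is extreme and $b(x)=0$, the functional $b$ is a combination of the entries of $G(\cdot)P$. For $X\succeq0$ we have
$$\|X\xi\|^2\le\|X\|\,\xi^\top X\xi.\tag{2}$$
Therefore, for some constant $\mu$, both $b(z)^2\le\mu\|z\|\ell(z)$ and $b(z)^2\le\mu\|z\|\ell_v(z)$ hold on $C$. It follows that $b^2(\ell_v+\ell)\le2\mu\|z\|\ell_v\ell$ there.

On $C$, the functional $\ell$ vanishes only along $x$, and $\ell_v(x)>0$. So $\ell_v+\ell$ dominates a positive multiple of $\|z\|$ on $C$, and $b^2\le\mu'\ell_v\ell$ for some $\mu'$. Since $\ell(x)=0$, Lemma 1 gives $b=v^\top G(\cdot)w'$ with $w'\in\ker G(x)$ supported in $A$. The bound follows by counting dimensions. □

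**Lemma 3.** *Let $v,w$ be kernel vectors and $b_i=v_i^\top G_i(\cdot)w_i$. If $b_1\notin\operatorname{span}\{b_2,\dots,b_p\}$, there is $z\in C\setminus\{0\}$ with $G_i(z)v_i=G_i(z)w_i=0$ for all $i\ge2$.*

**Proof.** Write $\ell_v=\alpha+\alpha'$ and $\ell_w=\beta+\beta'$, where $\alpha,\beta$ are the contributions of block 1. If no such $z$ exists, then $\alpha'+\beta'\ge\varepsilon(\alpha+\beta)$ on $C$ for some $\varepsilon>0$. At each point of $C$, either $\alpha'\ge\varepsilon\alpha$ or $\beta'\ge\varepsilon\beta$. Hence
$$\ell_v\ell_w\ge(1+\varepsilon)\alpha\beta\ge(1+\varepsilon)b_1^2.$$
Now (1), with $b=\sqrt{1+\varepsilon}\,b_1$, contradicts the assumption. □

**Lemma 4.** *Let $n=3$ and $y,y'\in C$, with $\ker G(y)=\mathbb Rv$ and $\ker G(y')=\mathbb Rw$ for independent vectors $v,w$ in block 1. Suppose that both $G(\mathbb R^3)v+\mathbb RG(y)w$ and $G(\mathbb R^3)w+\mathbb RG(y')v$ have dimension 3. Then $sv+tw$ is a kernel vector for some $s,t$ with $st\ne0$.*

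**Proof.** Complete $y,y'$ to a basis and write $z=\alpha y+\beta y'+\gamma y''$. Then
$$G(z)(sv+tw)=\alpha t\,G(y)w+\beta s\,G(y')v+\gamma s\,G(y'')v+\gamma t\,G(y'')w.\tag{3}$$
Let $R$ be the squared norm of (3), on the compact set where $z\in C$ and $\|z\|=s^2+t^2=1$.

If the conclusion fails, $R$ vanishes only where $t=0$ and $z\in\mathbb Ry$, or where $s=0$ and $z\in\mathbb Ry'$. Near a zero of the first kind, $\alpha$ and $s$ stay away from zero. The first three vectors in (3) are independent, so $R$ dominates a positive multiple of $t^2+\gamma^2$ there. Zeros of the second kind are symmetric. Hence $|st\gamma|\le\mu R$ on the whole compact set, for some $\mu$.

We have $v^\top G(z)w=\theta\gamma$ for a constant $\theta$. By (2), for small $\varepsilon$ of either sign,
$$s^2\ell_v+2st(\theta+\varepsilon)\gamma+t^2\ell_w\ge0\quad\text{on }C.$$
Then (1) gives $|\theta+\varepsilon|\le|\theta|$ for both signs of $\varepsilon$, which is impossible. □

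We apply these lemmas on open sets provided by the next proposition.

**Proposition 7.** *If $n\ge3$ and all blocks of $G$ touch, then every neighbourhood of $G$ contains a nonempty open set of transversal pencils all of whose blocks touch.*

**Proof.** The case $p=1$ follows from Proposition 6, so let $p\ge2$. The least eigenvalue $\varphi_i$ of $G_i$ is concave, and its minimum on $B=\{z\in C:\operatorname{tr}G(z)=1\}$ is zero. Take a smooth, strictly convex body $B'\subset B$ close to $B$, so that the minima of the $\varphi_i$ on $B'$ are small.

Fix $z\in B'$ and a supergradient $\sigma$ of $\varphi_i$ at $z$. If $z$ minimizes $\varphi_i+a$ on $B'$, with $a$ affine, then it also minimizes $\langle\sigma,\cdot\rangle+a$. This confines the gradient of $a$ along $B$ to a half-line. Since $\dim B\ge2$, we can successively choose small affine functions $a_i$ and distinct points $z_i\in\partial B'$ such that $z_i$ minimizes $\varphi_i+a_i$ on $B'$.

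Add to $a_i$ a small affine function exposing $z_i$, so that $z_i$ becomes the only minimizer. After adding a small constant, $\varphi_i+a_i$ is negative at $z_i$ and positive at $z_j$ for $j\ne i$.

Extend the $a_i$ linearly and put $G_i'=G_i+a_i\mathrm{Id}$. For every pencil near $G'$, the segment from $e$ to $z_i$ leaves the cone at a point where only block $i$ is singular. So all blocks touch. Now apply Proposition 6. □

*In the next two propositions, $\mathcal U$ is a nonempty open set of transversal pencils which satisfy (E$_2$) and all of whose blocks touch.*

Inside $\mathcal U$ we can make independent small changes in the values of $G$ on a basis. In particular, let $y\in C\setminus\{0\}$ and $G(y)v=0$, where $v\ne0$ has support $A$. A small change keeping $G(y)$ fixed yields
$$\rho(v)=\min\Big\{n-1,\ \sum_{i\in A}k_i\Big\}.\tag{4}$$
We may also keep $G(x)$ fixed for one given $x$ with $G(x)v\ne0$. Note that $y$ is extreme if $\rho(v)=n-1$.

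**Proposition 8.** *If $n\ge4$, then either $n=\dim J$, or $p=1$, $k=3$ and $n=5$.*

**Proof.** Let $G\in\mathcal U$, let $x$ be extreme, and let $v$ be a kernel vector with support $A$ and $G(x)v\ne0$. Lemma 2 and (4) give
$$\sum_{i\in A}\operatorname{rank}G_i(x)\ge2\quad\Longrightarrow\quad\sum_{i\in A}c_i(x)\ge n-2.\tag{5}$$

*Step 1: $\operatorname{rank}G_i(x)\le1$ for all $G\in\mathcal U$, all extreme $x$ and all $i$.*

By Proposition 6 ii), there is $y_i\in C$, not proportional to $x$, such that $\ker G(y_i)$ is a line in block $i$. Rotate $G_i(y_i)$ slightly, keeping $G_i(x)$ fixed. We may thus assume that
$$\ker G(y_i)\not\subset\ker G(x)\quad\text{whenever }G_i(x)\ne0.\tag{6}$$
By (5), $\operatorname{rank}G_i(x)\ge2$ implies $c_i(x)\ge n-2$. This implication holds for every extreme vector of every pencil in $\mathcal U$.

If $k_i\ge n-1$, we could use (4) to make $y_i$ extreme. Its $i$-th block would have rank at least 2 and corank $1<n-2$, a contradiction. So $k_i\le n-2$, and the implication proves the claim.

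*Step 2: only one block of $G(x)$ is nonzero.*

Suppose that several are, and assume (6). For each of them define, on the interior of $C$, the continuous function
$$\tau_i(z)=\max\{t:G_i(z-tx)\succeq0\}=1/\lambda_{\max}\big(G_i(z)^{-1}G_i(x)\big),$$
and let $\tau=\min_i\tau_i$. The relatively closed sets $\{\tau_i=\tau\}$ cover the interior of $C$. By (6), the $i$-th one contains $y_i+x$. By connectedness, two of them, say those with indices 1 and 2, share a point $z$.

The point $z-\tau(z)x\in C\setminus\{0\}$ has a kernel vector $v$ with support $\{1,2\}$. Since $G(z)\succ0$, we have $G(x)v\ne0$. Write $c_i=c_i(x)=k_i-1\le n-3$ for $i=1,2$. By (5) and Proposition 6 i),
$$\frac{c_1(c_1+1)}2+\frac{c_2(c_2+1)}2\le n-1\le c_1+c_2+1.$$
Thus $c_1,c_2\ge1$, and up to order $(k_1,k_2,n)$ is $(3,2,5)$ or $(2,2,4)$. In both cases Proposition 6 ii) gives independent $y,y'\in C$ with coranks $(1,1,0,\dots,0)$. Let $v,w$ be kernel vectors at these points with support $\{1,2\}$.

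In the first case, (4) makes $y$ extreme with $\operatorname{rank}G_1(y)=2$, contrary to Step 1.

In the second case, rotate $G_2(y')$ so that $v_2,w_2$ are independent. Then change $G$ on two further basis vectors so that the functionals $b_1,b_2$ of Lemma 3 are independent. That lemma gives $z\in C\setminus\{0\}$ with $G_2(z)=0$. By transversality $G_2$ is onto $S^2$, so $z$ is extreme. By Proposition 6 i), $G_1(z)\succ0$. This again contradicts Step 1.

*Step 3: conclusion.*

Assume that $\delta=\dim J-n\ge1$. Extreme vectors span $\mathbb R^n$, so by Step 2 the range of every $G\in\mathcal U$ is invariant under projection onto block 1. If $p\ge2$, a small change keeping $G(e)$ fixed removes the projection of $G(e)$ from the range. Hence $p=1$, and $k\ge3$.

Let $y$ be the sum of two independent extreme vectors, so that $G(y)$ has rank two. The symmetric matrices which vanish on $\ker G(y)$ form a three-dimensional space. If $\delta\ge2$, a small change keeping $G(y)$ fixed makes the range of $G$ meet this space only in $\mathbb RG(y)$. Then $y$ is extreme, contrary to Step 1. So the range is a hyperplane $\{X:\operatorname{tr}[QX]=0\}$, with $Q$ indefinite.

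We exclude $k\ge4$ by the range criterion of entanglement theory [10]. Choose independent $\xi_1,\dots,\xi_4$ with $\xi_j^\top Q\xi_j=(-1)^j$, and put $u_j=(\cos\frac{j\pi}4,\sin\frac{j\pi}4)^\top$. Since $\sum_j(-1)^ju_ju_j^\top=0$, there is $T$ with
$$\widehat G(T)=\sum_{j=1}^4u_ju_j^\top\otimes\xi_j\xi_j^\top.$$
By Proposition 3 ii), $T\in M_0$. Let $z\otimes uu^\top$ be a nonzero term of a decomposition of $T$. For each $\xi$ in the range of $G(z)$, the vector $u\otimes\xi$ lies in the span of the $u_j\otimes\xi_j$.

The only elementary tensors in this span are the multiples of the $u_j\otimes\xi_j$, because the $\xi_j$ are independent and the $u_j$ are pairwise independent. So $G(z)$ is a nonzero multiple of some $\xi_j\xi_j^\top$. This contradicts $\operatorname{tr}[QG(z)]=0$. □

**Proposition 9.** *If $n=3$, then either $\dim J=3$; or the block orders are 2 and 1; or $p=1$, $k=3$ and all general pencils in $\mathcal U$ are twisted.*

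**Proof.** By Proposition 6 i), at a nonzero point of $C$ at most two blocks are singular, each with corank one.

Any two extreme vectors $x,y$ share a singular block. Indeed, assume them independent, and take $v\in\ker G(y)$ with maximal support. Then $G(z)v=0$ only for $z\in\mathbb Ry$. So $\rho(v)=2$ and $G(x)v\ne0$, and Lemma 2 gives the assertion.

By Proposition 6 ii), each block of order one defines its own facet of $C$. If all $k_i=1$, any two extreme rays therefore lie on a common facet, and $p=3$.

Otherwise, for each $i$ with $k_i\ge2$, take $y_i\in C$ at which only block $i$ is singular. Change $G_i$ as in (4) to make $y_i$ extreme. It follows that there is just one such block, say block 1, and that it is singular at every extreme vector.

Suppose that $p\ge3$. The facets defined by blocks 2 and 3 share no extreme ray, since three blocks would be singular there. So $G_2+G_3>0$ on $C\setminus\{0\}$, and this persists under small changes. Take an extreme vector in each of these facets, with kernel vectors $v,w$ of supports $\{1,2\}$ and $\{1,3\}$. A change on a third basis vector gives $v_1^\top G_1(\cdot)w_1\ne0$, contradicting Lemma 3. Thus $p\le2$, and we are done if $k_1=2$.

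Suppose that $k_1\ge4$. Take $y=y_1$ and an independent $y'\in C$ at which only block 1 is singular. Their kernel vectors $v,w$ are independent, as $\rho(v)=2$. The vector $G(y)w$ is orthogonal to $v$ but not to $w$, and the reverse holds for $G(y')v$. So these two vectors span a complement of $\{v,w\}^\perp$ in block 1.

A symmetric change of $G_1(y'')$ can add arbitrary small vectors of $\{v,w\}^\perp$ to $G(y'')v$ and $G(y'')w$. We can therefore make the four vectors in (3) independent. Then no $sv+tw$ with $st\ne0$ is a kernel vector, contrary to Lemma 4.

Finally, let $k_1=3$, and take any $G\in\mathcal U$ with $G_1$ general. Let $\Gamma,\Gamma_0$ be the curves of $G_1$, and let $\Omega\subset\Gamma_0$ consist of the kernel vectors of $G$ in block 1. If $p=1$, then $\Omega=\Gamma_0$. If $p=2$, the plane $G_2=0$ meets the interior of $C(G_1)$, so $\Omega$ is a closed arc with two endpoints.

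Let $v*w$ denote the third point of $\Gamma$ on the line through $v$ and $w$, the tangent being used when $v=w$. This operation is continuous. We claim that $\Omega*\Omega\subset\Omega$. It suffices to treat distinct $v,w\in\Omega$ which are not endpoints. If their line is tangent at one of them, then $v*w\in\{v,w\}$.

Otherwise, let $y\in C\setminus\{0\}$ satisfy $G_1(y)v=0$. We have $\rho(v)=2$. If $G_1(y)w\in G_1(\mathbb R^3)v$, then $G_1(y+tz)(v+tw)=O(t^2)$ for some $z$. The determinant defining $\Gamma$ would be $O(t^2)$ at $v+tw$, which means tangency. The same holds with $v,w$ exchanged. So Lemma 4 applies and proves the claim.

If $p=2$, each map $w\mapsto v*w$ with $v\in\Omega$ is a continuous involution of the arc $\Omega$. It sends an endpoint $a$ to an endpoint. This is impossible, since $v\mapsto v*a$ is injective. Hence $p=1$. A secant of $\Gamma_0$ transversal to $\Gamma$ then meets $\Gamma_0$ three times, so $G$ is twisted. □

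Two more facts are needed for a single block of order 3.

**Proposition 10.** *Let $p=1$ and $k=n=3$.*

*i) No general pencil satisfies (E$_3$).*

*ii) A pencil which is not oval is a limit of untwisted oval pencils.*

**Proof.** i) Oval pencils are transversal, since their compressions to lines are nonzero at $e$. Choose three independent kernel vectors close to one another. After a congruence they form the canonical basis, and $G(e)$ has no zero entry.

Let $\mathcal S$ be the closure of the set of matrices $DG(z)D$ of trace one, with $z\in C$ and $D$ diagonal. Let $\mathbf 1=(1,1,1)^\top$. Suppose that $D_jG(z_j)D_j\to\mathbf 1\mathbf 1^\top/3$, with $\|z_j\|=1$. Then all principal minors of order two of $G(z_j)$ tend to zero. A limit point $z$ has $\operatorname{rank}G(z)\le1$, which is excluded.

So $\mathbf 1\mathbf 1^\top/3\notin\mathcal S$. This matrix is an extreme point of the positive semidefinite matrices of trace one, so it does not lie in the convex hull of $\mathcal S$ either. Separation gives $K\in S^3$ with $\operatorname{tr}[KX]\ge0$ on $\mathcal S$ and $\mathbf 1^\top K\mathbf 1<0$. The entrywise product $F(z)=(K_{ab}G(z)_{ab})$ is then $C$-positive.

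Suppose that $F=\Phi\circ G$ with $\Phi$ positive. Proposition 6 iii) gives $\Phi(\xi\xi^\top)_{aa}=K_{aa}\xi_a^2$. By positivity, $\Phi(\xi\xi^\top)_{ab}$ is a multiple of $\xi_a\xi_b$. So $\Phi$ is entrywise multiplication by a fixed matrix, and evaluation at $G(e)$ shows that this matrix is $K$. But $\Phi(\mathbf 1\mathbf 1^\top)=K$ is not positive semidefinite.

ii) Let $x\in C$ with $\operatorname{rank}G(x)=1$. In the five-dimensional space $S^3/\mathbb RG(x)$, the matrices of rank one give a cone of dimension at most 3, which a generic plane meets only at zero. After a small change keeping $G(x)$ fixed, we may therefore assume that $\operatorname{rank}G(z)\le1$ only on $\mathbb Rx$. We may also assume that the compression of $G$ to $\ker G(x)$ has two-dimensional range.

This range contains a definite matrix, so it can be diagonalized by a congruence. We may thus take $G(x)=\operatorname{diag}(0,0,1)$ and, with subscripts denoting entries, $G_{12}=0$. On the plane $G_{33}=1$, the Schur complement of the last entry is $\begin{pmatrix}s&h\\h&t\end{pmatrix}$, where
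$$s=G_{11}-G_{13}^2,\qquad t=G_{22}-G_{23}^2,\qquad h=-G_{13}G_{23}.$$
Here $s,t$ are local coordinates centered at $x$, and $h=O(s^2+t^2)$.

Define $G^\varepsilon$ by replacing $G_{12}=G_{21}$ with $\varepsilon G_{33}$. This replaces $h$ by $h+\varepsilon$. For small $\varepsilon\ne0$ the Schur complement does not vanish near $x$, so by compactness $G^\varepsilon$ is oval.

Parametrize the boundary circles radially from $e$, and fix a small parameter interval around $x$. Outside it, the kernel loops of $G^{\varepsilon}$ and $G^{-\varepsilon}$ are uniformly close for small $\varepsilon$. Inside it, they stay near the projective line $\ker G(x)$, onto which they project as the kernel $\eta$ of the Schur complement.

For $\varepsilon=0$, the two boundary arcs issuing from $x$ are tangent to the two axes of the $(s,t)$ plane. Hence, for small $\varepsilon$, the direction $\eta$ is near $(1,0)$ at one end of the interval and near $(0,1)$ at the other.

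If $\varepsilon>0$, then $\eta$ never equals $(1,1)$. That would require $0\le s=t=-h-\varepsilon$, whereas $|h|\le s$ at such points. Likewise, if $\varepsilon<0$, then $\eta$ never equals $(1,-1)$. So the two paths follow complementary arcs of the projective line. The two loops differ by a noncontractible loop, and one of $G^{\pm\varepsilon}$ is untwisted. □

**Theorem 1.** *Let $m\ge2$, let $G$ be an injective pencil, and let $I$ be its set of touching blocks. Put $d=\sum_{i\in I}k_i(k_i+1)/2$. Then $G$ is $m$-stable if and only if one of the following holds:*

*a) $n\le2$;*

*b) $n=d$;*

*c) $\sum_{i\in I}k_i=3$ and $n=d-1$;*

*d) $m=2$, $n=3$, and $G_I$ is a twisted pencil consisting of one block of order 3.*

**Proof.** By Propositions 4 a) and 2, we may assume that $n\ge3$ and that all blocks touch. Sufficiency follows from Propositions 4 and 5, whose hypotheses are open.

Let $G$ be $m$-stable, and hence 2-stable. Proposition 7 provides a set $\mathcal U$. Propositions 8 and 9 give b), c), or $p=1$ and $k=n=3$. In the last case, Proposition 10 i) forces $m=2$, and Proposition 9 shows that all general pencils near $G$ are twisted. Untwisted oval pencils form an open set and general pencils are dense, so there are no untwisted oval pencils near $G$. By Proposition 10 ii), $G$ is oval, and therefore twisted. □

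## 5. First order optimality conditions and duality

We return to (CP). Throughout this section the $g_i$ are differentiable and psd-convex, $x^*$ is feasible, and Slater's condition holds: $g_i(\hat x)\prec0$ for some $\hat x$ and all $i$. As in [7], *multipliers* are linear maps $\mathbf Z^i:S^{r_i}\to S^m$ such that
$$df(x^*)+\sum_{i=1}^p\mathbf Z^i\circ dg_i(x^*)=0\qquad\text{(Lagrangian condition)},\tag{7}$$
$$\mathbf Z^i\text{ is positive}\quad(1\le i\le p)\qquad\text{(dual feasibility)},\tag{8}$$
$$\mathbf Z^i(g_i(x^*))=0\quad(1\le i\le p)\qquad\text{(complementarity)}.\tag{9}$$
We say that the *multiplier rule of order $m$* holds at $x^*$ if multipliers exist for every differentiable psd-convex $f:\mathbb R^n\to S^m$ for which $x^*$ solves (CP).

Let the $k_i$ columns of $N_i$ be an orthonormal basis of $\ker g_i(x^*)$. The *linearization* $G$ at $x^*$ has one block for each $i$ with $k_i\ge1$, namely
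$$G_i(z)=-N_i^\top[dg_i(x^*)z]N_i.$$
Let $\nu$ be its rank. The gradient inequality (Proposition 10 of [7]) gives
$$G_i(x-x^*)\succeq-N_i^\top g_i(x)N_i.\tag{10}$$
So $G$ is a pencil, with $e=\hat x-x^*$, though it need not be injective. If all $k_i$ vanish we put $\nu=0$; then $x^*$ is interior to the feasible set and the rule holds with zero multipliers.

**Proposition 11.** *If some $k_i\ge1$, the multiplier rule of order $m$ holds at $x^*$ if and only if $G$ satisfies (E$_m$). If it fails, it fails for an affine objective.*

**Proof.** Assume (8) and (9). For each $u$, we have $u^\top\mathbf Z^i(X)u=\operatorname{tr}[P_uX]$ with $P_u\succeq0$, and (9) forces $P_u$ to be supported on $\ker g_i(x^*)$. Hence $\mathbf Z^i(X)=\Phi_i(N_i^\top XN_i)$, where $\Phi_i(Y)=\mathbf Z^i(N_iYN_i^\top)$ is positive. Conversely, maps of this form satisfy (8) and (9). So multipliers exist exactly when $df(x^*)=\Phi\circ G$ with $\Phi$ positive.

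If $G(z)\succ0$, then $x^*+tz$ is feasible for small $t>0$. Indeed, $-g_i(x^*+tz)$ is positive definite on the range of $g_i(x^*)$, and the corresponding Schur complement is $tG_i(z)+o(t)$. Thus $df(x^*)$ is $C$-positive whenever $x^*$ solves (CP).

Conversely, let $F$ be $C$-positive. By (10), $x^*$ solves (CP) for $f(x)=F(x-x^*)$. The assertions follow. □

We say that the rule is *stable* at $x^*$ if it holds for the constraints
$$g_i(x)+\Lambda_i(x-x^*)\preceq0\quad(1\le i\le p)\tag{11}$$
for all sufficiently small linear maps $\Lambda_i:\mathbb R^n\to S^{r_i}$ which leave $\nu$ unchanged. When $G$ is injective or surjective, all small $\Lambda_i$ qualify. Small perturbations (11) preserve psd-convexity and Slater's condition.

Let $I$ be the set of indices $i$ such that $G_i(z)$ is singular for some $z$ with $0\ne G(z)\succeq0$. Put $d=\sum_{i\in I}k_i(k_i+1)/2$. We introduce the following constraint qualification.

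**(CQ$_m$)** One of these conditions holds:

a) $\nu\le2$;

b) $\nu=d$;

c) $\sum_{i\in I}k_i=3$ and $\nu=d-1$;

d) $m=2$, $I=\{i\}$, $k_i=\nu=3$, and the restriction of $G_i$ to a complement of $\ker G$ is twisted.

**Theorem 2.** *Assume that the $g_i$ are differentiable and psd-convex, that Slater's condition holds, that $x^*$ is feasible, and that $m\ge2$.*

*i) Suppose that (CQ$_m$) holds, and let $f:\mathbb R^n\to S^m$ be differentiable and psd-convex. Then $x^*$ solves (CP) if and only if there are linear maps $\mathbf Z^i$ satisfying (7)–(9).*

*ii) The multiplier rule of order $m$ is stable at $x^*$ if and only if (CQ$_m$) holds.*

*iii) Given $m$, $n$ and the $k_i$, there is a proper algebraic subset of the space of linearizations outside which the multiplier rule of order $m$ holds if and only if (CQ$_m$) holds.*

**Proof.** We begin with ii), where we may assume $\nu\ge1$. Let $Y$ be a complement of $\ker G$. A linearization of rank $\nu$ near $G$ has the same range as its restriction to $Y$. Conversely, let $G'$ be a pencil near $G|_Y$, extended by zero on $\ker G$. It arises from (11) with $\Lambda_i=-N_i(G_i'-G_i)N_i^\top$. By Proposition 11, the rule is stable exactly when $G|_Y$ is $m$-stable. Apply Theorem 1.

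In i), the existence of multipliers follows from ii). Conversely, (7)–(9) and the gradient inequality give, for feasible $x$,
$$f(x)-f(x^*)\succeq-\sum_i\mathbf Z^i\big(dg_i(x^*)(x-x^*)\big)\succeq\sum_i\mathbf Z^i\big(g_i(x^*)-g_i(x)\big)\succeq0.$$

For iii), the Tarski–Seidenberg theorem shows that the pencils, injective or not, which satisfy (E$_m$) form a semialgebraic set. Its boundary lies in a proper algebraic set. Off this boundary the rule is stable whenever it holds, and ii) applies. □

Theorem 3 of [7] assumes that the map $(Z^1,\dots,Z^p)\mapsto\sum_i\operatorname{tr}[Z^idg_i(x^*)]$ is injective on the tuples of symmetric matrices with $\operatorname{tr}[Z^ig_i(x^*)]=0$ for all $i$. These include all tuples $(N_iY_iN_i^\top)$, so $G$ is then surjective and a) or b) holds. Thus Theorem 2 i) contains that theorem. In the next two examples $x^*=0$ and $G$ is not surjective, so the qualification of [7] fails.

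**Example 1.** Take $n=5$, $p=1$ and
$$g_1(x)=-\begin{pmatrix}x_1&x_2&x_3\\x_2&x_3&x_4\\x_3&x_4&x_5\end{pmatrix}.$$
Condition c) holds, so the rule is stable for every $m$.

**Example 2.** Take $n=3$, $p=1$ and
$$g_1(x)=-\begin{pmatrix}x_1+x_2&x_3&0\\x_3&x_1-x_2&0\\0&0&x_1\end{pmatrix}.$$
The kernel loop runs once along a projective line, so the pencil is twisted. By Propositions 5 and 10, generic small perturbations satisfy the rule of order 2 but not that of order 3. The unperturbed system satisfies the rule of every order, since its upper left corner is a bijective pencil with the same cone. Hence the word "stable" cannot be removed from Theorem 2 ii).

We can now decide, with no stability or genericity assumption, for which problem sizes Slater's condition is enough.

**Theorem 3.** *Fix $m\ge2$, $n$ and $r_1,\dots,r_p$. The multiplier rule of order $m$ holds at every feasible point of every differentiable psd-convex system of these sizes satisfying Slater's condition if and only if either $n\le2$, or $\sum_ir_i\le3$ and $\max_ir_i\le2$.*

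**Proof.** If $n\le2$, then a) holds. In the other case $d\le4$, with equality only for blocks of orders 2 and 1. If $\nu\ge3$, Proposition 2 gives $\nu\le d$, so b) or c) holds.

Conversely, let $n\ge3$. If $\sum r_i\ge4$, take diagonal $g_i$ with four of their diagonal entries equal to $-x_1\pm x_2$ and $-x_1\pm x_3$, and all others equal to $-1$. The only remaining case is $p=1$, $r_1=3$, where we take $g_1(x)=-\operatorname{diag}(x_1,x_2,x_3)$. In both cases Slater's condition holds and (CQ$_m$) fails at the origin. By Theorem 2 ii), some small perturbation violates the rule. □

We close with the duality scheme of [7]. Let $\mathcal L(x,\mathbf Z)=f(x)+\sum_i\mathbf Z^i(g_i(x))$, and let $\Psi(\mathbf Z)$ be the least value of $\mathcal L(\cdot,\mathbf Z)$ in the semidefinite order, when it exists. The dual problem is to maximize $\Psi$ over the tuples of positive maps in its domain.

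**Theorem 4.** *Assume the hypotheses of Theorem 2.*

*i) If (CQ$_m$) holds and $x^*$ solves (CP) for a differentiable psd-convex $f:\mathbb R^n\to S^m$, then the dual problem has a solution $\mathbf Z$ with $\Psi(\mathbf Z)=f(x^*)$.*

*ii) If (CQ$_m$) fails, there are arbitrarily small perturbations (11) preserving $\nu$, and affine objectives minimized at $x^*$ under the perturbed constraints, for which no tuple of positive maps satisfies $\Psi(\mathbf Z)=f(x^*)$.*

**Proof.** For positive maps $\mathbf Z^i$ with $\mathbf Z$ in the domain of $\Psi$,
$$\Psi(\mathbf Z)\preceq\mathcal L(x^*,\mathbf Z)\preceq f(x^*).$$
The second inequality is an equality exactly when (9) holds. Since $\mathcal L(\cdot,\mathbf Z)$ is differentiable and psd-convex, $x^*$ minimizes it exactly when (7) holds. So $\Psi(\mathbf Z)$ is defined and equals $f(x^*)$ if and only if the $\mathbf Z^i$ are multipliers, and in that case $\mathbf Z$ solves the dual problem. Both assertions follow from Theorem 2 and Proposition 11. □
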